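# How Far Can the GBSE Learning Automaton Be Improved? A Nearly Quadratic Worst-Case Lower Bound at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning Automata (LA) are usually compared by tuning their parameters to a common accuracy and counting iterations. We carry out this comparison analytically for the Generalized Bayesian Stochastic Estimator automaton (GBSE). The number $r$ of actions is large and fixed, and the failure probability $\delta$ tends to zero. The environments have inverse squared gaps summing to at most $100r$, and their nonzero reward probabilities are distinct and at least $0.1$. Parameters may depend on $r$ and $\delta$, but not on the environment. On this class, the best worst-case median number of iterations of any algorithm is of order $r\ln(1/\delta)$. We prove that every tuning of GBSE needs at least order $r^2\ln(1/\delta)/\ln^2 r$, and that this is tight up to logarithmic factors in $r$. We then modify its perturbation and update rules to obtain a pursuit automaton that needs only $O(r\ln r\,\ln(1/\delta))$ iterations.

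**Keywords:** Learning Automata, generalized pursuit, stochastic estimator, lower bound, fluid limit

## 1. Introduction

A learning automaton searches for the most frequently rewarded of $r$ actions by adapting a probability vector [2]. Its speed has been improved by reward estimators [3], by discretization [4], by pursuing all actions that look better than the selected one [5], and by perturbing the estimates [6]. Jiang, Li, Li, Tang and Chen [1] combined these ideas with Laplace smoothing in GBSE. The scheme has a resolution $n$ and a perturbation size $\gamma$. After tuning both, they found it faster than $SE_{RI}$ [6] on five benchmarks with ten actions. Later schemes, and the cost of such tuning, are discussed in [7].

The theory of these automata has concentrated on $\epsilon$-optimality, whose early proofs were corrected in [8]. The results closest to ours are the finite-time bounds for ordinary pursuit in [9, 10]. They give sufficient numbers of iterations, and they do not limit what the best tuning can achieve. We know of no published limit of this kind for generalized pursuit with a stochastic estimator.

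Best-arm identification supplies the reference point. There the cost is governed by the sum $H$ of inverse squared gaps [11, 12]. The algorithm UCB-E needs $O(H\ln(1/\delta))$ samples as $\delta\to0$ when $H$ is known. Successive Rejects [12] and its recent refinement [13] pay a further factor of order $\ln r$ without this knowledge. We ask how close GBSE comes when it too is tuned with a known bound on $H$.

Our contributions concern the class of environments described in the abstract, for large $r$ and $\delta\to0$.

- We construct four environments in which no common pair $(n,\gamma)$ reaches accuracy $1-\delta$ in fewer than $cr^2\ln(1/\delta)/\ln^2r$ iterations (Theorem 1). Three of them contain actions that are never rewarded. Up to logarithms, GBSE is thus no better in the worst case than sampling all actions in turn.
- We prove a matching upper bound for GBSE, up to logarithms (Theorem 2). Its worst-case cost can therefore be improved by a factor $r^{1+o(1)}$, and by no more.
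- We obtain this improvement, apart from a factor $\ln r$, with a new generalized pursuit automaton (Theorem 3). Its guarantee also covers environments with tied suboptimal actions.

Section 2 gives the definitions. Section 3 analyzes GBSE, and Section 4 presents the new scheme. Section 5 compares the costs, and Section 6 concludes.

## 2. Learning Automata and the GBSE Scheme

### 2.1. LA and Stochastic Environment

Action $j$ is rewarded with probability $d_j$, independently at each selection. The optimal action is unique, and we call it action 1. Put
$$g_j=d_1-d_j,\qquad H(d)=\sum_{j\ne1}g_j^{-2}.$$
Let $\mathcal C_r$ be the class of environments with $H(d)\le100r$ whose nonzero reward probabilities are distinct and at least $0.1$. Four of the five benchmarks of [1] lie in $\mathcal C_{10}$. The remaining one is excluded only by its ties.

As in the experiments of [1], an automaton *converges* at the first iteration $\tau$ at which some action probability $p_j$ is at least $0.999$. It *fails* if it converges to a suboptimal action or never converges.

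**Definition 1.** An automaton is *$(\delta,T)$-reliable* in an environment if it fails with probability at most $\delta$ and $\Pr\{\tau\le T\}\ge1/2$.

We use the median so that rare long runs cannot account for a lower bound. In the proofs, automata keep running after $\tau$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use two standard inequalities. The first is the maximal form of Hoeffding's inequality [15]. If $\bar X_z$ is the average of the first $z$ responses of action $j$, then
$$\Pr\{|\bar X_z-d_j|\ge\xi\text{ for some }z\ge m\}\le2e^{-2m\xi^2}.\tag{1}$$
The second is the change-of-measure inequality (see [14]). For probability laws $P,Q$ and an event $\mathcal E$,
$$Q(\mathcal E)\ln\frac1{P(\mathcal E)}\le \mathrm{KL}(Q\,\|\,P)+\ln2.\tag{2}$$

### 2.2. The GBSE Scheme

Let $n\ge1$ be an integer, $\gamma>0$, $N=rn$ and $\Delta=1/N$. Initially $p_j=1/r$. Each iteration selects an action $I$ according to $p$ and updates the numbers $Z_I$ and $W_I$ of its selections and rewards. After a penalty, $p$ is unchanged. After a reward, the actions are ranked by
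$$u_j=\frac{W_j+1+\gamma U_j}{Z_j+2},$$
where the $U_j$ are fresh independent uniform variables on $(-1,1)$. If $K$ actions rank above $I$, the following *update* is made.

- Each action above $I$ receives $\Delta/K$.
- Each action $j$ below $I$ pays $\ell_j=\min\{p_j,\Delta/(r-K)\}$.
- Action $I$ absorbs the difference.

The description in [1] leaves open what happens if $p_I$ would become negative. We then reduce the $K$ receipts equally so that $p_I=0$. This can occur only if $p_I<\Delta$.

An update moves at most $\Delta$ of probability. The selected action gains only if it ranks first, and it then takes at most $\Delta/r$ from each other action.

## 3. Limitations of the GBSE Scheme

Until Theorem 2, $r$ exceeds a sufficiently large absolute constant. The four environments are
$$
\begin{aligned}
D_0&=(1,0,\dots,0),\\
D_1&=(\tfrac12+r^{-1/2},\ \tfrac12,\ 0,\dots,0),\\
D_2&=(0.9,\ \underbrace{0.8,\dots,0.8}_{\lceil\sqrt r\rceil},\ 0,\dots,0),\\
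D_3&=(0.9,\ \underbrace{0.8,\dots,0.8}_{\lfloor (r-1)/2\rfloor},\ 0.4,\dots,0.4).
\end{aligned}
$$
To remove ties, we lower each repeated nonzero value $d_j$ by $\eta j/r$, for a small $\eta>0$. All four environments then belong to $\mathcal C_r$.

A small perturbation makes GBSE inaccurate in $D_1$, where an optimal action that falls to second place is rarely sampled. A moderate one makes it slow in $D_2$, where $\sqrt r$ similar actions pass the probability among themselves. A large one makes it slower still in $D_3$, where poor actions keep widely scattered estimates and prevent the optimal action from ranking first.

### 3.1. Fluid Limits

Fix $r$, and consider a sequence with $n\to\infty$, $\eta\to0$ and $\gamma/n\to\rho\in[0,\infty]$. We use the fluid-limit method familiar from queueing theory [16].

Measure time by $s=t/N$ and put $z_j=Z_j/N$. The increments of $p$ and $z$ are bounded by $\Delta$, so their paths are tight and have Lipschitz limits. By Doob's inequality, a sum of increments of size $O(\Delta)$ differs from the sum of their conditional means by $o(1)$ in probability, uniformly for bounded $s$. After passing to a subsequence and applying Skorokhod's representation, we may assume that these convergences hold almost surely.

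Consequently, a locally uniform bound on the conditional mean increments, valid on an open set of times, bounds the derivative of the limit there. All differential inequalities below hold almost everywhere. A bound proved for every fluid limit holds for the automaton up to $o(1)$, with probability tending to one.

In a limit, $z_j'=p_j$, and $z_j(s)>0$ for $s>0$. The estimates at a time $s>0$ behave as follows.

- If $0<\rho<\infty$, they converge in total variation to the independent variables
$$d_j+w_jU_j,\qquad w_j=\frac{\rho}{rz_j}.$$
- If $\rho=\infty$, the rescaled estimates $nu_j/\gamma$ converge in total variation to $U_j/(rz_j)$.
- If $\rho=0$, then $u_j\to d_j$.

A *class* is a set of actions with the same limiting reward probability. We write $P_A$ for the total probability of a class $A$.

**Lemma 1.** *If $\rho>0$, then in every fluid limit all actions of a class have the same $p_j$ and $z_j$.*

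*Proof.* Take $i,j$ in one class, and let $\phi(s)$ be the maximum of $|p_i-p_j|$ on $[0,s]$. Then $|z_i-z_j|\le s\phi(s)$, while $z_i(s)/s$ is bounded away from zero on bounded time intervals. Exchanging the labels $i,j$ therefore changes the law of an iteration's outcome (selection, response and ranking) by at most $C'\phi(s)+o(1)$ in total variation. Here $C'$ depends on $r$ and the interval. Selections with $p_I<\Delta$ have probability at most $r\Delta$ and can be ignored.

Suppose $p_i>p_j$, and pair each outcome with the exchanged one. The two have the same $K$, and $\ell_i\ge\ell_j$. Their increments of $p_i-p_j$ sum to $0$, $\ell_j-\ell_i$ or $2(\ell_j-\ell_i)$, and so to at most zero. Hence $(p_i-p_j)'\le C''\phi$ wherever $p_i>p_j$. The symmetric bound also holds, so Gronwall's inequality gives $\phi=0$. □

The rank of a selected action within its class is thus asymptotically uniform. If it is $k$-th there, an action outside the class receives at most $\Delta/k$. Selections in a class $A$ of size $a$ therefore give any outside action probability at rate at most
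$$P_A\,(1+\ln a)/a.\tag{3}$$

**Lemma 2.** *Let $0<\rho<\infty$. Suppose the actions form classes $A,B$ of sizes $a,b$, with $d_A-d_B\ge1/4$, together with $\chi\in\{0,1\}$ further actions of total probability $x$. Put $\theta=\min\{1,1/w_A,1/w_B\}$. Wherever $P_B>0$,*
$$P_A'\ge c\,\frac{ab}{r^2}\,\theta\,(d_AP_A+d_BP_B)-C\Big(\frac1b+\frac\chi a\Big)P_A\ln r-x.$$

*Proof.* Let $a^+,b^+$ count the members of $A,B$ above the selected action, and $a^-,b^-$ those below it. By Lemma 1, every member of $B$ has probability at least $\Delta$ for large $n$. In an update with $I\in B$, class $A$ gains at least $\Delta f_B$. In an update with $I\in A$, class $B$ loses at least $\Delta f_A$. Here, with $0/0=0$,
$$f_B=\frac{a^+}{a^++b^++1}-\frac{a^-}{a^-+b^-+1},\qquad
f_A=\frac{b^-}{a^-+b^-+2}-\frac{b^+}{a^++b^+}.$$
The further action's share of the latter updates is bounded by (3). Its own selections reduce $P_A$ at rate at most $x$.

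First lower all estimates in $A$ by $d_A-d_B$. Both classes are now symmetric about the same centre, so $(a^+,b^+)$ and $(a^-,b^-)$ have the same law. Hence
$$Ef_B=0,\qquad Ef_A\ge-2E\frac{\mathbf 1\{b^-\ge1\}}{1+b^-}.$$
Given $u_I$ with $I\in A$, the count $b^-$ is binomial with parameters $b$ and $q$, where $q$ is $\frac12+\frac{w_A}{2w_B}U_I$ truncated to $[0,1]$. The last fraction has conditional mean at most $\min\{1,1/(bq)\}$, and it vanishes if $q=0$. On $(0,1/4)$ the density of $q$ is at most 2, because this interval is reached only if $w_B<2w_A$. Integration gives $Ef_A\ge-C\ln r/b$.

Now raise the estimates in $A$ back to their true values. Each time the selected action crosses a member of the other class, direct subtraction shows that $f_B$ increases by at least $b/(4r^2)$, or $f_A$ by at least $a/(4r^2)$, respectively. A given pair crosses when $0<w_BU'-w_AU<d_A-d_B$. This difference has a symmetric unimodal density supported within $2\max\{w_A,w_B\}$ of zero, so the crossing has probability at least $\theta/16$. Summing over the other class proves the lemma. □

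### 3.2. Bounds on Speed

In this subsection $x=p_1$ in the environments $D_2$ and $D_3$.

**Lemma 3.** *There are absolute constants $\rho_0\ge8$ and $\kappa>0$ such that, if $\rho_0<\rho\le\infty$, every fluid limit in $D_3$ has $x\le0.01$ up to time $S=\kappa r/\ln r$.*

*Proof.* Let $A$ and $B$ be the classes with reward probabilities $0.8$ and $0.4$. Their sizes lie between $0.45r$ and $r/2$. Put $F_A(s)=\int_0^sP_A$ and $F_B(s)=\int_0^sP_B$. Let $\sigma\le\infty$ be the first time at which $F_B=\rho/6$. Until then, $w_B\ge2$.

We first bound the cumulative gain $G(s)$ of action 1 for $s\le\sigma$. By (3), selections of other actions contribute at most $Cs\ln r/r$. Its own selections at times when $z_1\le4z_B$ contribute at most $4z_B(s)\le12s/r$. At other times, every $j\in B$ with $U_j>3/4$ outranks it, also when $\rho=\infty$. It then ranks first with probability at most $(7/8)^b\le1/r$. Thus
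$$x(s)\le1/r+G(s)\le C(1+s)\ln r/r\qquad(s\le\sigma).$$
For small $\kappa$ this is at most $0.01$ up to $\min\{\sigma,S\}$, and it remains to exclude $\sigma<S$.

Suppose $\sigma<S$. Then $\rho\le6S$, and Lemma 2 gives
$$P_A'\ge c\min\{1,F_A/\rho,F_B/\rho\}-C(1+s)\ln r/r\tag{4}$$
wherever $P_B>0$ and $s\le\sigma$. In particular, (4) applies whenever $P_A<1/2$. Its constants do not depend on $\kappa$.

We claim that $F_A(s)>s/20$ on $(0,\sigma]$. By (4), $P_A\ge1/4$ up to time $c\sqrt{r/\ln r}$. A first violation $s_*$ therefore satisfies $s_*^2\ln r/r\ge c$. On $[s_*/2,s_*]$, both $F_A$ and $F_B=s-F_A-\int_0^sx$ are at least $s_*/40$. As $\rho\le6S$, the right side of (4) is there at least
$$(c/\kappa-C)\,s_*\ln r/r\ge2/s_*,$$
provided $\kappa$ is small. Hence $P_A\ge1/2$ on $[3s_*/4,s_*]$, and $F_A(s_*)\ge s_*/8$. This contradiction proves the claim.

Finally, consider the interval on which $F_B$ rises from $\rho/12$ to $\rho/6$. There $s\ge\rho/12$, so $F_A\ge\rho/240$. For small $\kappa$, (4) gives $P_A'\ge c$ on the part of this interval where $P_B>0$, and that part has measure at least $\rho/12$. On the rest, $P_A'=-x'\ge-G'$. Integrating gives $1\ge c\rho/12-1$, which is false if $\rho_0$ is large enough. □

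From now on $\rho_0$ is fixed, and constants may depend on it.

**Lemma 4.** *Let $0<\rho\le\rho_0$, and let the environment be $D_2$ or $(\frac12,\frac12,0,\dots,0)$. Let $A$ be the class of repeated nonzero reward probability, $B$ the class of zeros, and $y=1-P_B$. Up to time $s_1=20\rho$, we have $y\le Ca/r$ and $x\le C\chi\ln r/r$, in the notation of Lemma 2, and every action in $A\cup B$ has probability at least $1/(2r)$. From $s_1$ on, $w_A,w_B\le0.1$, so $A$ ranks above $B$.*

*Proof.* Only actions outside $B$ cause updates, so $y'\le y$. This bounds $y$ and gives the assertion about the probabilities in $B$. If $\chi=1$, then (3) gives $x'\le x+C\ln r/r$, which bounds $x$. Lemma 2 now yields
$$P_A'\ge-C\,\frac ar\cdot\frac{\ln r}{\sqrt r}.$$
Hence $P_A\ge a/(2r)$ on $[0,s_1]$ for large $r$. By Lemma 1, $z_j(s_1)\ge10\rho/r$ for all $j\in A\cup B$, which bounds the widths. □

**Lemma 5.** *If $0<\rho\le\rho_0$, every fluid limit in $D_2$ has $x\le1/2$ up to time $c\sqrt r/\ln r$.*

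*Proof.* Use the notation of Lemma 4, and put $v=x/y$ and $\lambda=C\ln r/\sqrt r$. At time $s_1$ we have $y\ge1/(2\sqrt r)$ and $v\le\lambda$. Afterwards, while $y<1$, each update with $I\in A$ takes at least $\Delta/r$ from every member of $B$. Together with (3), this gives
$$y'\ge0.79P_A-x,\qquad x'\le x+\lambda y.$$
As long as $v\le0.01$, it follows that $y'\ge0.77y$ and $v'\le0.23v+\lambda$. Within a further time $\ln(2\sqrt r)/0.77$, the second inequality keeps $v$ below $C\lambda r^{0.15}<0.01$. The first then forces $y$ to reach $0.9$, at a time when $x\le0.01$.

After that time, action 1 has three sources of probability. Selections in $A$ supply it at rate at most $\lambda$. Its own selections collect from $A$ at rate at most $a/r$. They also collect from $B$, in total at most $0.1$ plus the later receipts of $B$.

Class $B$ receives only when action 1 is selected and ranks below a member of $B$. This is impossible once $z_1\ge10\rho/r$, so these receipts total at most $10\rho_0/r$. Therefore
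$$x(s)\le0.11+10\rho_0/r+s(\lambda+a/r),$$
which proves the lemma. □

### 3.3. Bounds on Accuracy

**Lemma 6.** *Along the sequence of Section 3.1, the following hold for all large $n$.*

*(a) If $\rho\le\rho_0$, the failure probability in $D_1$ is at least $\exp\{-Cn(1+\rho\sqrt r)\ln r/r\}$.*

*(b) If $\rho>\rho_0$, the failure probability in $D_0$ is at least $e^{-42n}$.*

*Proof.* (a) Put $\varepsilon=r^{-1/2}$, $m=8\rho/\sqrt r$ and $y=p_1+p_2$. Define a law $Q$ by giving the first $\lceil8\gamma\sqrt r\rceil$ responses of action 1 mean $1/2$, and its later responses mean $1/2-\varepsilon$. We show that every fluid limit under $Q$ satisfies
$$p_1\le C(1/r+m)\ \text{ at all times},\qquad y(4\ln r)=1.\tag{5}$$

Suppose first that $\rho>0$. Until the time $s'$ at which $z_1=m$, the process is that of the environment $(\frac12,\frac12,0,\dots,0)$. Lemma 4 gives $z_1(s_1)\le C\rho/r<m$, so $s'>s_1$. From $s_1$ on, actions 1 and 2 outrank the zeros, which have equal probabilities and pay equal amounts. Thus $y/3\le y'\le y$ until $y=1$. This proves the second part of (5). It also gives
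$$m/2\le(2m-C\rho/r)/3\le y(s')\le2/r+2m.$$

On $[s',s'+8]$ we have $y\le e^8y(s')<1$. The zeros therefore pay in full, and action 1 loses at most $\Delta/(r-1)$ per update. Since $p_1(s')=y(s')/2$, it follows for large $r$ that $p_1\ge y(s')/4\ge m/8$ on this interval.

From time $s'+8$ on, we therefore have $z_1\ge2m$ and $z_2\ge m$. The estimate of action 1 is then centred at most at $1/2-\varepsilon/2$, and $w_1,w_2\le\varepsilon/8$. So action 1 ranks second. It never gains again, because the actions below it are never rewarded. This proves (5).

If $\rho=0$, then at every positive time action 2 ranks first and action 1 second. Thus $p_1\le1/r$, and $y'\ge y/3$ until $y=1$. Again (5) holds.

Let $\mathcal E$ be the event that the automaton converges to action 2 after selecting action 1 at most $M=\lceil Cn(1+\rho\sqrt r)\ln r\rceil$ times. By (5), $Q(\mathcal E)\to1$. The event depends on the responses of action 1 only through the first $M$. Each of these has divergence at most $C/r$ from its law in $D_1$, and all other randomness has the same law. Inequality (2) proves (a).

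(b) For large $n$ we have $\gamma\ge7n$. With probability at least $e^{-40n}$, action 1 is not selected in the first $20rn$ iterations. Given this, every other action is selected at least $10n$ times with probability at least $1/2$. Their estimates then exceed $-\gamma/(10n)$ forever.

With conditional probability $4^{-n}$, the first $n$ selections of action 1 all have $U_1<-1/2$. At each of them,
$$u_1\le1-\gamma/(4n)<-\gamma/(10n),$$
so action 1 ranks last and pays $\Delta$. After these selections $p_1=0$. No further update occurs, and the automaton never converges. □

### 3.4. The Lower Bound and Its Tightness

**Theorem 1.** *There are absolute constants $c>0$ and $r_0$ with the following property. For every $r\ge r_0$ there are $\eta,\delta_0>0$ such that, for all $\delta<\delta_0$ and all $n,\gamma$, if GBSE with parameters $(n,\gamma)$ is $(\delta,T)$-reliable in each of $D_0,\dots,D_3$, then*
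$$T\ge c\,\frac{r^2}{\ln^2r}\,\ln\frac1\delta.$$

*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$ and $\delta\to0$.

We first show that $n\to\infty$. In $D_1$, suppose that in each of the first $N$ iterations action 2 is selected and rewarded, $U_2>0$, and all other $U_j<0$. Then the automaton converges to action 2. Hence $\delta\ge(r2^{r+1})^{-N}$, which forces $n\to\infty$.

Pass to a subsequence with $\gamma/n\to\rho$. By reliability, $p_1$ reaches $0.999$ by iteration $T$ with probability at least $1/2-\delta$ in each environment. For large $n$ we obtain the following bounds, the last column coming from Lemma 6.

| Case | Lower bound on $T$ | Upper bound on $\ln(1/\delta)$ |
|---|---|---|
| $\rho\le r^{-1/2}$ | $rn/2$ (steps are at most $\Delta$) | $Cn\ln r/r$ |
| $r^{-1/2}<\rho\le\rho_0$ | $cr^{3/2}n/\ln r$ (Lemma 5) | $Cn\ln r/\sqrt r$ |
| $\rho>\rho_0$ | $cr^2n/\ln r$ (Lemma 3) | $42n$ |

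In each row the ratio is at least an absolute constant times $r^2/\ln^2r$. This is a contradiction if the constant in the theorem is small enough. □

**Theorem 2.** *Let $r\ge4$, $0<\gamma\le1$, $H(d)\le H$ and $n\ge CH$. Then GBSE fails with probability at most $Cre^{-cn/H}$. If moreover the nonzero reward probabilities are distinct and at least $\mu$, then for fixed $d$, $\Pr\{\tau\le Crn\ln r/\mu\}\to1$ as $n\to\infty$.*

*Proof.* Put $h=\sqrt{r/(4H)}$. Call an action *near* if $g_j<h/2$ and *far* if $g_j\ge h$. At most $r/4$ suboptimal actions have $g_j<h$, so at least $r/2$ actions are far. Note that $H\ge r-1$ and $|u_j-W_j/Z_j|\le2/Z_j$. By (1) and Chernoff's bound, the statements about counts and estimates in the next two paragraphs hold outside an event of probability $Cre^{-cn/H}$.

During the first $n/4$ iterations all $p_j\ge3/(4r)$, so every action is selected at least $n/(8r)$ times. From then on, $|u_j-d_j|<h/4$ for all $j$. Every near action thus outranks every far action, and action 1 outranks every action that is not near.

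An unselected near action now pays at most $2\Delta/r$ per update, and so at most $1/(4r)$ in total up to iteration $N/8$. Its first $n/4$ selections cost it at most another $1/(4r)$. Until one of these two limits is reached, its probability is at least $1/(4r)$. It is therefore selected at least $n/64$ times by iteration $N/8$. Afterwards its estimate errs by less than $H^{-1/2}/2$. Since all gaps are at least $H^{-1/2}$, action 1 ranks first from iteration $N/8$ on.

From that iteration, action 1 never loses and gains at least as much as any other action. Hence $p_j-p_1\le1/r+1/8$, which excludes convergence to $j\ne1$.

Updates never cease. Indeed, after iteration $n/4$ each update leaves positive probability on the top-ranked action, which is near and so has $d_j>0$. Action 1 is therefore rewarded infinitely often. Each of its late rewards takes $\min\{p_j,\Delta/r\}$ from every other action, so the automaton converges to it.

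For the time bound, order the actions by decreasing $d_j$ and take a fluid limit, in which $\rho=0$. Let $y$ be the total probability of the actions with $d_j>0$. Each zero pays at rate at least $\mu y/r$ until it is exhausted. If zeros are a minority, then $y\ge1/2$, and they are exhausted by time $2/\mu$. Otherwise $y'\ge\mu y/2$, and they are exhausted by time $2\ln r/\mu$.

Now let $\Phi=\sum_j(j-1)p_j$, so that $1-p_1\le\Phi\le r$. An update with $I\ge2$ and $p_I\ge\Delta$ moves $\Delta$ from the actions $j\ge I$ uniformly to the actions $j<I$. It lowers $\Phi$ by at least $\Delta I/2$, and no update raises $\Phi$. Once the zeros are exhausted, $\Phi'\le-\mu\Phi/2$, and the bound follows. □

## 4. Transfer Pursuit Learning Automata (TP)

Section 3 suggests three changes to GBSE. The selected action should pay for the whole update, so that the leader cannot grow at the expense of unselected actions. Penalties should cause updates too. The perturbation should be drawn only once, so that similar actions keep their order.

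### 4.1. The TP Scheme

The probability vector is represented by $N$ tokens, and $p_j$ is the fraction of tokens on action $j$.

**TP PROCEDURE**

**Input:** the number of actions $r$, the number of tokens $N$, and $\gamma>0$.

**Initialize:** Place the tokens independently and uniformly on the actions. Draw $R_1,\dots,R_r$ independently and uniformly from $(-\gamma,\gamma)$. Set $W_j=Z_j=0$.

**Repeat:**

Step 1: Pick a token uniformly, and select the action $I$ on which it lies.

Step 2: Observe the response, and update $Z_I$ and $W_I$.

Step 3: With $u_j=(W_j+1)/(Z_j+2)+R_j$, move the token to a uniformly chosen member of its *destination set* $\{j:u_j\ge u_I\}$.

Step 4: If some $p_j\ge0.999$, output $j$ and stop.

**END PROCEDURE**

With a fixed ranking, a token visits the action of rank $k$ with probability $1/k$. The scheme thus imitates the harmonic allocation of Successive Rejects [12], without phases or elimination.

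### 4.2. Proof of Accuracy and Speed

Let $H(d)\le H$ and $\gamma\le1/(8\sqrt H)$, and let $N$ be large in terms of $r$ and $H$. For $j\ne1$ put
$$m_j=\Big\lceil\frac N{100Hg_j^2}\Big\rceil,\qquad\text{so that}\qquad m_j\ge\frac N{100H},\quad\sum_{j\ne1}m_j\le\frac N{50}.$$
Let $\mathcal G$ be the event that, for every $j\ne1$, all averages of at least $m_j$ initial responses of action 1 or action $j$ are within $g_j/4$ of their means. By (1), $\Pr(\mathcal G^c)\le4re^{-N/(800H)}$. Smoothing and perturbation each change such an average by at most $g_j/8$. On $\mathcal G$, therefore,
$$u_j<u_1\quad\text{whenever}\quad Z_1,Z_j\ge m_j.\tag{6}$$

Regard the set of all actions as the initial destination set of every token. Call a token *clean* if all its destination sets so far have contained action 1. Let $\mathcal O_t$ record the $R_j$ and the tokens picked, actions selected and responses received up to iteration $t$.

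**Lemma 7.** *Given $\mathcal O_t$, the token positions are independent, and each is uniform on its latest destination set. Outside an event of probability $Cre^{-cN/H}$, the event $\mathcal G$ holds and at least $0.9N$ tokens stay clean forever.*

*Proof.* The first assertion follows by induction. A token is picked independently of all positions. Only its own position is revealed, and this is then redrawn from a set determined by the record.

It follows that a picked clean token is conditionally at least as likely to lie on action 1 as on any given $j\ne1$. Consider the first $4m_j$ picks of clean tokens that reveal one of these two actions. By Hoeffding's inequality, more than $3m_j$ of them reveal $j$ with probability at most $e^{-m_j/2}$. Outside this event, clean tokens select $j$ at most $3m_j$ times while $Z_1<m_j$.

A token ceases to be clean only when it selects some $j$ with $u_j>u_1$. By (6), this requires $Z_j<m_j$ or $Z_1<m_j$. So at most $4\sum_jm_j\le0.1N$ tokens cease to be clean. □

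**Theorem 3.** *Let $d$ be any environment with $r\ge2$ actions, a unique optimal action and $H(d)\le H$. Let $0<\gamma\le1/(8\sqrt H)$. For $N\ge N_0(r,H)$, TP fails with probability at most $e^{-cN/H}$. For $N\ge N_1(d,\gamma)$, it satisfies $\Pr\{\tau\le CN\ln r\}\ge0.9$.*

*Proof.* A clean token lies on a given $j\ne1$ with conditional probability at most $1/2$. Given a record with at least $0.9N$ clean tokens, Lemma 7 and Hoeffding's inequality show that $p_j\ge0.999$ has probability at most $e^{-N/3}$. Apart from the exceptional event of Lemma 7, a wrong convergence within $N^2$ iterations thus has probability at most $rN^2e^{-N/3}$.

We next bound the probability that $\tau>N^2$. While $0.9N$ tokens are clean, action 1 is selected with probability at least $0.9/r$ given the record. Except with a further probability $e^{-N}$, we have $Z_1\ge N$ by iteration $N^2/2$. Call $j\ne1$ *young* while $Z_j<m_j$. By (6), only young actions can outrank action 1 from then on. Put
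$$Y=Np_1+2\cdot(\text{number of token moves so far that ended on a young action}),$$
counting also moves that leave a token in place. At most $m_j+N$ moves end on $j$ while it is young, so $Y\le4rN$.

After iteration $N^2/2$, the variable $Y$ never decreases, since a token leaving action 1 lands on a young action. If $I\ne1$, the destination set contains a young action (namely $I$) or action 1. Before convergence, each iteration therefore raises $Y$ by at least one with conditional probability at least $0.001/r$. By Chernoff's bound, $N^2/2$ such iterations produce at most $4rN$ increases with probability at most $e^{-N}$. Adding the exceptional probabilities proves the first assertion.

For the second, the numbers $d_j+R_j$ are almost surely distinct, and the first is the largest. As $N\to\infty$, all counts $Z_j$ at iteration $\lceil\sqrt N\rceil$ tend to infinity in probability. By the strong law, with probability tending to one the ranking agrees with that of $d_j+R_j$ from then on. We may therefore couple TP with a process that uses this fixed ranking.

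Let $\Phi$ be the average over tokens of the rank minus one, so that $1-p_1\le\Phi\le r$. A move halves the expected contribution of the picked token. Each iteration thus multiplies $E\Phi$ by $1-1/(2N)$. After $\lceil2N\ln(10^5r)\rceil$ iterations, $E\Phi\le10^{-5}$. By Markov's inequality, $p_1\ge0.999$ then holds with probability at least $0.99$. □

## 5. Comparison of the Schemes

A *tuning* chooses the parameters of a scheme as functions of $r$ and $\delta$. Let $T(d,\delta)$ be the least $T$ for which the tuned scheme is $(\delta,T)$-reliable in $d$, or $\infty$ if there is none. Define the *cost* of the scheme as
$$\inf_{\text{tunings}}\ \sup_{d\in\mathcal C_r}\ \limsup_{\delta\to0}\ \frac{T(d,\delta)}{\ln(1/\delta)}.$$
The definition applies to any sampling algorithm, with $\tau$ its stopping time.

**Table 1:** Cost on $\mathcal C_r$, for large $r$.

| Scheme | Lower bound | Upper bound |
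|---|---|---|
| GBSE | $cr^2/\ln^2r$ | $Cr^2\ln r$ |
| TP | $cr$ | $Cr\ln r$ |
| Best algorithm | $cr$ | $Cr$ |

The first row follows from Theorem 1, and from Theorem 2 with $H=100r$ and $n=\lceil Cr\ln(r/\delta)\rceil$. The upper bound for TP follows from Theorem 3 with $N=\lceil Cr\ln(1/\delta)\rceil$. For comparison, sampling the actions in turn costs at most $Cr^2$, because all gaps are at least $(100r)^{-1/2}$.

The last row is known. By Theorem 1 of [12], UCB-E with budget $T$, tuned to a bound $H\ge H(d)$, errs with probability at most $2Tr\exp\{-(T-r)/(36H)\}$. This gives the upper bound.

The lower bound is the argument of [11], which we recall because we use medians. Take $d_1=0.7$ and distinct other values in $[0.4,0.5]$. Some $j\ne1$ is selected at most $T/(r-1)$ times on average within $T$ iterations. A reliable algorithm therefore outputs action 1 after at most $8T/(r-1)$ selections of $j$, with probability at least $3/8-\delta$. If $d_j$ is raised to $0.9$, this event must have probability at most $\delta$. Inequality (2) gives $T\ge cr\ln(1/\delta)$ for small $\delta$.

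## 6. Conclusions

On the class $\mathcal C_r$ and at high accuracy, the best tuning of GBSE costs $r^{2+o(1)}$, whereas the optimal cost is of order $r$. Transfer Pursuit keeps the Bayesian estimator and the pursuit of all better-ranked actions, and it comes within a factor $O(\ln r)$ of the optimum. The loss is therefore not inherent in either idea.

Our constants are large, so the bounds make no prediction for the ten-action benchmarks. Theorem 1 requires one pair of parameters to serve four environments, and it uses actions that are never rewarded. We leave open the loss under separate tuning for each environment, the loss when all reward probabilities are bounded away from zero, and the exact logarithmic factors.
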